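# Polling in Phases and the Accumulation Points of a Hybrid Newton-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid Newton-type method of Pieraccini falls back on a coordinate search that examines the backward points only when all the forward points have failed. We ask how much of the convergence theory of complete polling survives in this search, and in every search with simple decrease and step halving that examines a fixed positive spanning set of integer directions in successive phases. For functions with compact level sets, the answer depends on the set $P$ of directions examined before the phase that completes a positive spanning set. If $0\notin\operatorname{co}P$, as in the hybrid method, the iterates converge for every $C^1$-function whose stationary set has zero length. In dimension $n\ge3$, a nonstationary accumulation point occurs for some $C^\infty$-function whenever $P\ne\emptyset$, and for one with finitely many stationary points whenever $0\in\operatorname{co}P$. In dimension two, none occurs if the gradient is locally Lipschitzian. In particular, the global convergence theorem stated for the hybrid method is false for $n\ge3$, and we show how to correct it.

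**Keywords:** Hybrid methods, direct search, polling order, accumulation points, global convergence.

## 1 Introduction

Let $H=\Phi\circ G:\mathbb R^n\to\mathbb R^n$, with $G$ smooth and $\Phi$ semismooth, and suppose that the system

$$H(x)=0 \tag{1}$$

has a continuously differentiable merit function $\theta=\frac12\|H\|^2$. Following earlier work on smooth systems (Refs. 2-3), Pieraccini (Ref. 1) solves (1) by combining two methods. The *b-method* is a finite difference Newton method. It succeeds only if its matrix is nonsingular and its linesearch reduces $\|H\|$ by a fixed factor. When it fails, the *a-method* takes the best of the points $x_k+\varepsilon_ke_j$, provided that this decreases $\theta$. Otherwise the same procedure is tried with backward differences and the points $x_k-\varepsilon_ke_j$. If everything fails, $\varepsilon_k$ is halved.

This order lets the a-method reuse the values computed for the differences, but it places the method outside the usual theory. Pattern search with simple decrease always has a stationary accumulation point. To conclude that all accumulation points are stationary, Torczon requires the accepted point to be as good as the best point of a whole positive spanning set (Refs. 4-5). Other results require a nondegenerate minimizer nearby (Ref. 6), or sufficient decrease together with step expansions (Ref. 7). By exploiting the freedom of the generalized pattern search framework, Audet constructed an instance with a nonstationary accumulation point (Ref. 8). A different kind of failure, caused by too few random directions, is analyzed in Ref. 9. None of these results says which fixed polling orders are reliable.

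Theorem 2.2 of Ref. 1 asserts that every accumulation point of the hybrid method is stationary, provided that the level set is compact and contains an isolated stationary point. Its proof rests on the same assertion for the a-method. This suggests a question that seems not to have been considered: *what does a poll guarantee when it is split into phases, and does the particular split matter?*

We show that the assertion is false for $n\ge3$. Nevertheless, the forward-backward split is special. Away from the stationary set, the iterates can essentially move only forward. Any return has to be made through the stationary set, and this is impossible when that set has zero length. For $n\geq3$ we determine exactly which phased polls share this property. Opportunistic polling of a minimal positive basis has it, whereas opportunistic polling of the $2n$ coordinate directions does not, in any fixed order.

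Section 2 contains the convergence results. Section 3 shows that they are sharp, and gives an explicit piecewise polynomial counterexample and a counterexample with an open set of initial data. Some open questions are collected in Section 4.

We use the Euclidean norm and write $\operatorname{co}$ for the convex hull. An $LC^1$-function has a locally Lipschitzian derivative. *Length* of a set means one-dimensional Hausdorff measure, and intervals are nondegenerate. We put $\mathcal L(x_0)=\{x:\theta(x)\le\theta(x_0)\}$. The set of accumulation points of $\{x_k\}$ is $\Omega$, and the set of stationary accumulation points is $\Omega_s$.

**Definition 1.1** *Let $D\subset\mathbb Z^n\setminus\{0\}$ be a finite set that positively spans $\mathbb R^n$. A phased poll is an ordered partition $(D_1,\dots,D_m)$ of $D$ into nonempty sets. If $r$ is the least index such that $D_1\cup\dots\cup D_r$ positively spans $\mathbb R^n$, the elements of*

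$$P=D_1\cup\dots\cup D_{r-1}$$

*are called early directions.*

## 2 Phased Search

A phased poll defines the following iteration for an arbitrary function $\theta$. Ties may be broken in any way.

Step 0. Given $x_k\in\mathbb R^n$ and $\varepsilon_k>0$.

Step 1. Find the least $i$ such that $\theta(x_k+\varepsilon_kd)<\theta(x_k)$ for some $d\in D_i$.

Step 2. If $i$ exists, let $x_{k+1}$ minimize $\theta$ on $x_k+\varepsilon_kD_i$, and set $\varepsilon_{k+1}=\varepsilon_k$.

Step 3. Otherwise, set $x_{k+1}=x_k$ and $\varepsilon_{k+1}=\varepsilon_k/2$.

Complete polling corresponds to $m=1$, and opportunistic polling in a fixed order corresponds to singleton phases. The a-method has $D_1=P=\{e_1,\dots,e_n\}$ and $D_2=-D_1$. Halvings are not counted as iterations in Ref. 1, but this does not affect $\Omega$.

The first part of the next lemma is classical (Refs. 4-5).

**Lemma 2.1** *Let $\theta$ be a $C^1$-function with $\mathcal L(x_0)$ compact. Then $\varepsilon_k\to0$, and every accumulation point of the iterates at which a halving occurs is stationary. In particular, $\Omega_s\neq\emptyset$. Moreover, if $K$ is a closed set disjoint from $\Omega_s$, then the steps that start in $K$ and are not along early directions have finite total length.*

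*Proof.* While $\varepsilon_k$ is constant, the iterates are distinct points of a translated lattice inside $\mathcal L(x_0)$. Hence there are infinitely many halvings.

Fix $\delta>0$. By positive spanning and the uniform continuity of $\nabla\theta$ on bounded sets, there is $c>0$ with the following property. If $k$ is large and $\|\nabla\theta(x_k)\|\ge\delta$, then some $d\in D_1\cup\dots\cup D_r$ satisfies

$$\theta(x_k+\varepsilon_kd)\le\theta(x_k)-c\varepsilon_k .$$

No halving occurs at such an iterate, which proves the second claim. If the step taken is not early, then no early direction decreases $\theta$. Hence $d\in D_r$, and $\theta(x_{k+1})\le\theta(x_k)-c\varepsilon_k$. The sum of these $\varepsilon_k$ is therefore finite. Finally, there is $\delta>0$ such that $\|\nabla\theta(x_k)\|\ge\delta$ for all large $k$ with $x_k\in K$. $\square$

**Theorem 2.1** *Let $\theta$ be a $C^1$-function with $\mathcal L(x_0)$ compact.*

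*(i) Let $a^Td\ge0$ for all $d\in P$, and suppose that $\{a^Tx:x\in\Omega_s\}$ contains no interval. Then $\{a^Tx_k\}$ converges.*

*(ii) If in addition $a^Td>0$ for all $d\in P$, then every accumulation point is stationary.*

*(iii) If $0\notin\operatorname{co}P$ and $\Omega_s$ has zero length, then $\{x_k\}$ converges to a stationary point.*

*Proof.* (i) Put $t_k=a^Tx_k$, and suppose that $\liminf t_k<\limsup t_k$. The set $a^T\Omega_s$ is compact and nowhere dense, so it misses some interval $[\alpha,\beta]$ lying strictly between these two limits. Apply Lemma 2.1 to $K=\{x:\alpha\le a^Tx\le\beta\}$.

The sequence $\{t_k\}$ crosses $[\alpha,\beta]$ downward infinitely often, and its increments tend to zero. During each late crossing, the steps that start in $K$ lower $t_k$ by at least $(\beta-\alpha)/2$. Early steps do not lower $t_k$, and the other steps have finite total length. This is a contradiction.

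(ii) Let $\bar x\in\Omega\setminus\Omega_s$, and let $K$ be a closed ball of center $\bar x$ and radius $2\delta$ that misses $\Omega_s$. Since $\Omega_s\neq\emptyset$, the iterates make infinitely many trips from the concentric ball of radius $\delta$ to the outside of $K$, by steps starting in $K$. Each trip has length at least $\delta$, and the length of its non-early part tends to zero. There is $\mu>0$ such that every early step raises $t_k$ by at least $\mu$ times its length. Thus each trip raises $t_k$ by at least $\mu\delta-o(1)$, contrary to (i).

(iii) The set of vectors $a$ with $a^Td>0$ for all $d\in P$ is open and nonempty, so it contains a basis of $\mathbb R^n$. For each basis vector, $a^T\Omega_s$ has measure zero. By (i) the sequence converges, and its limit is stationary by Lemma 2.1. $\square$

**Remark 2.1** *If $P=\emptyset$, we may take $a=0$ in (ii). This recovers Torczon's result for complete polling. Part (iii) applies whenever the stationary set is countable, with no assumption of nondegeneracy, isolation or convexity.*

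In the plane, the polling rule is irrelevant, and no assumption on the stationary set is needed.

**Theorem 2.2** *Let $\theta:\mathbb R^2\to\mathbb R$ be an $LC^1$-function, and let $\{x_k\}$ be bounded with $x_{k+1}-x_k\to0$. Suppose that every nonzero step decreases $\theta$ strictly and is parallel to a vector of a fixed finite set $D\subset\mathbb R^2\setminus\{0\}$. Then $\{\|\nabla\theta(x_k)\|\}$ converges. In particular, if $\mathcal L(x_0)$ is compact, every accumulation point of every phased search is stationary.*

*Proof.* We may assume that all steps are nonzero and that $\theta(x_k)\downarrow0$. Put $g=\|\nabla\theta\|$, and suppose that

$$\liminf g(x_k)<\alpha<\beta<\limsup g(x_k).$$

Since $g(x_{k+1})-g(x_k)\to0$, there are infinitely many disjoint blocks of consecutive iterates on which $g\ge\alpha>0$, with $g$ tending to $\alpha$ at their first points and to $\beta$ at their last points. Along a subsequence, the first points converge to some $x'$, the last points converge to some $x''\neq x'$, and the blocks converge in the Hausdorff metric to a compact set $K$. This set is connected, because the steps tend to zero. It lies in the $C^1$ one-dimensional manifold $\{\theta=0,\ \nabla\theta\ne0\}$, so it is an arc or a closed curve.

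At every $x\in K$, some $d\in D$ is orthogonal to $\nabla\theta(x)$. Otherwise, every late step starting in a small ball around $x$ would decrease $\theta$ by at least a fixed multiple of its length. These steps would have finite total length. However, the blocks come arbitrarily close to $x$ and also contain points outside the ball, which is impossible. The tangent line of $K$ thus has finitely many possible directions. By continuity it has only one, and $K$ is a segment.

Choose orthonormal coordinates $(s,t)$ in which $K\subset\{t=0\}$, $\partial_t\theta=g$ on $K$, and $s(x')<s(x'')$. Choose $s(x')<\sigma<\tau<s(x'')$ with

$$g(\sigma,0)<g(\tau,0). \tag{2}$$

Let $R=[\sigma,\tau]\times[-\delta,\delta]$, with $\delta$ small. Each late block contains a sub-block $x_i,\dots,x_l$ in $R$, and these can be chosen so that $x_i\to(\sigma,0)$ and $x_l\to(\tau,0)$. On $R$ we have

$$\theta(s,t)=t\,\rho(s,t),\qquad \rho(s,t)=\int_0^1\partial_t\theta(s,\lambda t)\,d\lambda>0,$$

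and $\rho$ has a Lipschitz constant $L$. Since $\theta(x_k)>0$, the iterates in $R$ have $t>0$. A step parallel to $K$ keeps $t$ fixed, so it decreases $\rho$. For the other directions $d\in D$, we have $|\nabla\theta^Td|\ge c\|d\|$ on $R$ for some $c>0$. Hence every step of the sub-block satisfies

$$\rho(x_{k+1})-\rho(x_k)\le (L/c)\,\big(\theta(x_k)-\theta(x_{k+1})\big).$$

Summing gives $\rho(x_l)-\rho(x_i)\le(L/c)\,\theta(x_i)\to0$. Since $\rho=g$ on $K$, this contradicts (2). The last assertion follows from Lemma 2.1. $\square$

For the hybrid method, only the stationary points that do not solve (1) matter.

**Corollary 2.1** *Let $\{x_k\}$ be generated by the hybrid method of Ref. 1, with $\theta$ a $C^1$-function and $\mathcal L(x_0)$ compact. Let $\mathcal S_+$ be the set of stationary points in $\mathcal L(x_0)$ at which $H\ne0$. Every accumulation point is stationary in each of the following cases:*

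*(a) the sums of the coordinates of the points of $\mathcal S_+$ do not fill an interval;*

*(b) $n=2$ and $\theta$ is an $LC^1$-function.*

*If $\mathcal S_+$ has zero length, then either $H(x_k)\to0$ or $\{x_k\}$ converges to a point of $\mathcal S_+$.*

*Proof.* If $H(x_k)\to0$, every accumulation point minimizes $\theta$. Otherwise the b-method succeeds only finitely often. A tail of the sequence is then a run of the a-method, with $\Omega_s\subset\mathcal S_+$. Apply Theorem 2.1, with $a=(1,\dots,1)^T$, and Theorem 2.2. $\square$

**Remark 2.2** *The conclusion of Theorem 2.2 of Ref. 1 can also be restored by changing the method: exchange the forward and backward phases after every successful iteration. Then all accumulation points are stationary whenever $\theta$ is a $C^1$-function and $\mathcal L(x_0)$ is compact.*

*Indeed, it is again enough to consider the a-method. In a small ball around a nonstationary point, one fixed direction $\pm e_j$ lowers $\theta$ by at least $c\varepsilon_k$ for large $k$. So no late halving occurs there, and the iterates leave the ball infinitely often. This direction belongs to the first phase at every second iteration. Each late trip as in the proof of Theorem 2.1(ii) would therefore lower $\theta$ by at least $c\delta/3$, and there cannot be infinitely many such trips.*

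## 3 Counterexamples

We begin with a system for which the hybrid method can be followed by hand. Its orbit around a box recalls Powell's example for exact coordinate minimization (Ref. 10). Here the direction of travel is set by an extra variable that changes sign after each halving.

**Example 3.1. A Piecewise Polynomial System.** Write $x=(u,v,y,z)$, and let $\rho(x)$ be the squared distance from $x$ to $[0,1]^2\times\{(0,0)\}$. Define

$$f=\rho+\rho^3+zu(1-v)-y^3(2u+v),\qquad H=\big(\tfrac18+f,\ z(u-1),\ zv,\ zy\big),$$

with $G=H$ and $\Phi$ the identity. Then $H$ is an $LC^1$-function. Since $f$ is coercive, $\theta$ has compact level sets.

The strictly convex polynomial $\frac18+\zeta+\zeta^2+\zeta^6$ is positive at $0$ and negative at $-\frac12$, so it has two simple nonzero real roots. Each root gives a solution $(1,0,0,\zeta)$ of (1) with nonsingular Jacobian, hence an isolated stationary point. All the assumptions of Theorem 2.2 of Ref. 1 are satisfied.

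At a point with $z=0$, the last three rows of the forward and backward difference matrices vanish outside the last column. These matrices are singular, so only the a-method acts. Suppose that

$$z=0,\qquad \varepsilon=2^{-j}\le2^{-6},\qquad (u,v)\in[0,1]^2\cap\varepsilon\mathbb Z^2,\qquad |y|\in\{\varepsilon/3,\,2\varepsilon/3\}.$$

At this point, and at its trial points with $z=0$, we have $f>0$, so $\theta$ and $f$ give the same comparisons. At a trial point with $z\neq0$, a larger $f$ gives a larger $\theta$. We obtain four rules.

- A step in $y$ is improving exactly when it reduces $|y|$. Indeed, $y^2$ changes by at least $\varepsilon^2/3$, the term $\rho^3$ changes in the same sense, and the term $y^3(2u+v)$ changes by at most $13\varepsilon^3<\varepsilon^2/3$.
- A step leaving the square raises $f$ by at least $\varepsilon^2-2\varepsilon|y|^3>0$.
- A step within the square changes $f$ by $-y^3$ times the change in $2u+v$.
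- The forward step in $z$ raises $f$. So does the backward step in $z$ when $u(1-v)=0$.

Start from $x_0=(0,0,\varepsilon_0/3,0)$ with $\varepsilon_0=2^{-6}$. The forward phase takes $(u,v)$ from $(0,0)$ to $(1,0)$ and then to $(1,1)$. There both phases fail, and the steplength is halved. In terms of the new steplength $y=2\varepsilon/3$, and the next step gives $y=-\varepsilon/3$.

Now the forward phase always fails. The backward phase takes $(u,v)$ to $(0,1)$ and then to $(0,0)$, along sides on which $u(1-v)=0$. After another halving, a forward step gives $y=\varepsilon/3$, and the cycle repeats.

Thus $(1,0,0,0)$ is an accumulation point, and $\nabla\theta(1,0,0,0)=(0,0,0,\frac18)^T\ne0$.

We now turn to arbitrary polls. We shall use the following elementary fact. Given $C^\infty$-functions $\varphi_l$, there are $\bar\alpha_l>0$ such that $\sum\alpha_l\varphi_l$ converges locally uniformly with all its derivatives whenever $|\alpha_l|\le\bar\alpha_l$ for all but finitely many $l$. We also need walks that avoid a coarser lattice.

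**Lemma 3.1** *Let $n\ge2$, and let the finite set $D\subset\mathbb Z^n$ positively span $\mathbb R^n$ and generate the group $\mathbb Z^n$. Put $A=\mathbb Z^n\setminus2\mathbb Z^n$. There is a constant $C$ such that any $x\in\mathbb Z^n$ can be joined to any $y\in A$ by a walk with steps in $D$, whose points after $x$ lie in $A$ and within distance $C$ of the segment $[x,y]$.*

*Proof.* Some combination of all the elements of $D$ with positive integer coefficients vanishes. Hence every integer vector is a sum of elements of $D$.

Choose $n$ elements of $D$ whose classes form a basis of $\mathbb Z^n/2\mathbb Z^n$. Steps along these elements follow the edges of an $n$-cube of classes, which remains connected when the class $0$ is removed. So there is a walk from $x$ that stays in $A$ after its first point, visits every nonzero class, and ends at a point $y'$ in the class of $y$.

Write $y-y'=2\sum_dk_d\,d$ with integers $k_d\ge0$. For each $d$, insert $2k_d$ steps $d$ at a point of the walk whose class is neither $0$ nor that of $d$. The resulting walk stays in $A$ and ends at $y$.

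To obtain $C$, first join $x$ to $y$ by a chain of points of $A$ at bounded distance from the segment, with bounded gaps. Up to translation by $2\mathbb Z^n$, only finitely many pairs of consecutive points occur. $\square$

**Theorem 3.1** *Let $n\ge3$, and fix a phased poll with $P\neq\emptyset$. There are a $C^\infty$-function $\theta$ with compact level sets and data $x_0,\varepsilon_0$ such that, however ties are broken, $\Omega$ contains both a nonstationary point and an isolated stationary point. The stationary set of $\theta$ lies in the union of a finite set and two segments. If $0\in\operatorname{co}P$, the stationary set can be taken finite.*

*Proof.* After a linear change of variables, we may assume that $D$ generates $\mathbb Z^n$. The letter $C$ denotes constants independent of the index $j$ below.

*The limit polygon.* The rational polyhedral cone $\{a:a^Td\ge0\text{ for all }d\in P\}$ is neither $\{0\}$ nor $\mathbb R^n$. Its boundary therefore contains a nonzero integer vector $a$, and $a^Td=0$ for some $d\in P$. Put $\Pi=a^\perp$. We choose an oriented closed polygon $\Gamma\subset\Pi$ and declare some of its edges early.

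- If $0\in\operatorname{co}P$, take a relation $\sum m_id_i=0$ with $m_i>0$ and $d_i\in P$. All these $d_i$ lie in $\Pi$. The edges of $\Gamma$ are the vectors $m_id_i$, and all are early.
- Otherwise, take a nondegenerate triangle in $\Pi$ with one side oriented along some $d\in P\cap\Pi$. Make the midpoint of this side a further vertex. The two halves of this side are the early edges.

List the vertices periodically as $v_0,v_1,\dots$. Let $Z$ be the union of the vertices and the non-early edges.

Choose $\xi$ with $a^T\xi=1$ that is not parallel to a rational vector, and put $\pi x=x-(a^Tx)\xi$. This projection onto $\Pi$ is injective on $\mathbb Q^n$. Since $\dim\Pi\ge2$, we may translate $\Gamma$ within $\Pi$ so that it misses the countable set $\pi\mathbb Q^n$.

*The path.* Let $h_j=2^{-j}$ and $q_0\in\mathbb Z^n$. For $j\ge1$ we construct a walk $T_j$ from $q_{j-1}$ to a point $q_j$ with $\|q_j-v_j\|\le Ch_j$. Its steps lie in $h_jD$, and its points after $q_{j-1}$ lie in $h_jA$. It stays within distance $Ch_j$ of the edge $[v_{j-1},v_j]$.

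If this edge is not early, Lemma 3.1 provides $T_j$. Suppose that it is early, with direction $d$. The lattice $\Pi\cap\mathbb Z^n$ meets $2^{n-1}\ge4$ classes modulo $2\mathbb Z^n$, each in a coset of $2(\Pi\cap\mathbb Z^n)$. Hence there is $w\in\Pi\cap\mathbb Z^n$, in neither the class $0$ nor that of $d$, with $\|h_jw-v_{j-1}\|\le Ch_j$. Go from $q_{j-1}$ to $h_jw$ by Lemma 3.1. Then follow the points $h_j(w+id)$, $i=0,1,\dots$, which lie in $h_jA\cap\Pi$, up to the one nearest to $v_j$.

Erase the loops in each $T_j$. For a suitable $C$, call a point of $T_j$ *straight* if its distance from $Z$ exceeds $Ch_j$. Then $q_j$ is not straight. Every straight point lies in $\Pi$ and is followed by an early step. Moreover,

$$h_iA\cap h_j\mathbb Z^n=\emptyset\qquad\text{for } i>j. \tag{3}$$

So the concatenated walks form a sequence $y_0,y_1,\dots$ of distinct points, whose set we call $Y$.

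To each $y\in T_j$ attach the trial set $y+h_jP$ if $y$ is straight, and $y+h_jD$ otherwise. Let $X$ be the union of $Y$ and all the trial sets. The set $\pi X$ accumulates only on $\Gamma$, which it misses, so each of its points is isolated. Hence, for every $x\in X$, there is a $C^\infty$-function $b_x$ that is constant along $\xi$, equals $1$ at $x$, and vanishes on the rest of $X$.

*The function.* Choose smooth functions $\chi_l\ge0$ with compact supports in $\mathbb R^n\setminus Z$ and with no common zero outside $Z$. Put

$$\psi_l(x)=\int_0^{a^Tx}\chi_l(\pi x+s\xi)\,ds .$$

This function vanishes on $\Pi$ and near $Z$. It is nonnegative where $a^Tx\ge0$, and thus on the trial sets of the straight points. With finitely many exceptions, therefore, $\psi_l\ge0$ on $X$ and $\psi_l=0$ on $Y$. Subtracting a finite combination of the $b_x$ removes the exceptions. We obtain functions $\tilde\psi_l$ with

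$$\tilde\psi_l\ge0\ \text{ on }X,\qquad \tilde\psi_l=0\ \text{ on }Y,\qquad \partial_\xi\tilde\psi_l=\chi_l .$$

Define

$$\theta=\sum_l\alpha_l\tilde\psi_l+\sum_{x\in X}\gamma_xb_x ,$$

with positive coefficients small enough for convergence with all derivatives. Choose the $\gamma_x$ with $x\notin Y$ first. Then choose $\gamma_{y_0}>\gamma_{y_1}>\cdots$ so that $\gamma_y<\gamma_x$ whenever $x\notin Y$ belongs to a trial set of $y$. This imposes only finitely many conditions on each $\gamma_y$. We have $\theta(y)=\gamma_y$ on $Y$, $\theta(x)\ge\gamma_x$ on $X$, and

$$\partial_\xi\theta=\sum_l\alpha_l\chi_l>0\quad\text{outside } Z. \tag{4}$$

*The run.* Start from $x_0=q_0$ with $\varepsilon_0=h_1$. Suppose that the current point is $y\in T_j$ and the steplength is $h_j$. An improving point of the trial set must be a later point of $Y$, and by (3) it belongs to $T_j$.

If $y\ne q_j$, its successor is such a point. If $y$ is straight, this successor is reached by an early direction, so only points of $y+h_jP$ are examined. In either case the search moves to a later point of $T_j$. At $q_j$ all phases fail, and the steplength becomes $h_{j+1}$.

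The search therefore travels along every edge infinitely often, with steps tending to zero, and $\Omega=\Gamma$. By (4), the points of the nonempty set $\Gamma\setminus Z$ are nonstationary.

*Compact level sets.* Take a closed ball $B$ containing $X\cup\Gamma$ in its interior. Modify $\theta$ outside $B$ so that it equals $\|x\|^2$ far away. The stationary points outside $Z$ now form a compact set $N$ disjoint from $B$.

Add to $\theta$ a term $\chi(x)\,b^Tx$, where $\chi$ is smooth, has compact support outside $B$, and equals $1$ near $N$. By Sard's theorem, we can take $b$ arbitrarily small with $-b$ a regular value of $\nabla\theta$. The stationary points outside $Z$ then lie in the interior of $\{\chi=1\}$ and are nondegenerate, so they are finitely many. The run is unchanged.

By Lemma 2.1 all the vertices are stationary, and at least one of them is isolated in $Z$. $\square$

Combining Theorems 2.1 and 3.1 gives the classification.

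**Corollary 3.1** *Let $n\ge3$, fix a phased poll, and consider $C^\infty$-functions with compact level sets and arbitrary initial data.*

*(i) All accumulation points are stationary, for all such functions, if and only if $P=\emptyset$.*

*(ii) The iterates converge, for all such functions with finitely many stationary points, if and only if $0\notin\operatorname{co}P$.*

**Remark 3.1** *For $D=\{\pm e_1,\dots,\pm e_n\}$, the condition $0\notin\operatorname{co}P$ says that the last phase contains at least one of $\pm e_j$ for every $j$. The last phase of the a-method is thus as small as (ii) permits. For a minimal positive basis, any $n$ directions are linearly independent, so the condition holds in every order.*

The preceding examples start from special points. For the a-method this can be avoided. We use a spiral valley, an idea that goes back to Curry (Refs. 11-12), and add bottlenecks that force the steplength down.

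**Theorem 3.2** *There are a $C^\infty$-function $\theta$ on $\mathbb R^3$ with compact level sets, a nonstationary point $\bar x$, and a nonempty open set of data $(x_0,\varepsilon_0)$ for all of which $\bar x$ is an accumulation point of the a-method. For these data, $\mathcal L(x_0)$ contains an isolated stationary point.*

*Proof.* Write $x=(u,v,z)$. In the $(u,v)$-plane, take a smooth closed convex curve $\Gamma$ around the origin that contains two disjoint segments of length at least $1$. The first, called the ramp, is traversed in the direction $(1,0)$. The second, called the bottleneck, is parallel to $(2,1)$.

Run around $\Gamma$ infinitely often, scaling it by a smooth nonincreasing factor. Let this factor tend to $1$, drop during each turn, and be constant during each passage along the two segments. We obtain an embedded spiral with straight pieces $B_1,R_1,B_2,R_2,\dots$, which are copies of the bottleneck and the ramp.

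Let $s>-1$ be the arclength, with $B_1$ starting after $s=2$, and let $t$ be the signed normal distance. These are coordinates on a tube $|t|<3w(s)$ disjoint from $\Gamma$, where $w\le10^{-2}$ is smooth, positive and tends to $0$. Put $N=\{s\ge0,\ |t|\le2w(s)\}$, and let $N_j$ be the part of $N$ up to the end of $B_{j+1}$.

Take the scaling factor close to $1$ and the tube thin. There is then a smooth compactly supported function $p(u,v)\in[0,1]$ that is positive at the midpoint $\bar m$ of the ramp, and whose support meets the tube only over the middle thirds of the $R_j$. Define

$$\theta=f(u,v)+z^2+z\,p(u,v),\qquad f=c(s)+\kappa(s)t^2\ \text{ on } N,$$

where $c$ decreases to $0$.

We build $\kappa$ and $-c'$ as locally finite series of bumps with positive coefficients. After multiplication by a cutoff supported in the tube, each resulting term of $f$ is smooth in the plane. So $f$ extends smoothly if all but finitely many coefficients are small enough. Far from $\Gamma$, we make $f$ coercive and give it a nondegenerate negative minimum. The choices are made in the following order.

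1. Choose $\kappa\in(0,1]$ constant on each $B_j$ and each $R_j$. Let $\delta_j$ be the minimum of $\kappa w^2$ over $N_j$.
2. Arrange that no bump of $-c'$ meets both a bottleneck and a ramp. Fix the bumps that miss the bottlenecks, making $c\ge\delta_1$ on $[0,1]$. Keep these and the later coefficients small enough that $c<\delta_j/2$ from the start of $B_j$ onward.
3. Choose $0<\eta_j<\delta_j/6$ such that $c'+\eta_j\max\|\nabla p\|<0$ on $R_1,\dots,R_j$. Require also that steps of length at most $\eta_j$ from $N_j\cap\{s\ge1,\ |t|\le w\}$ stay in $N$ and change $s$ by less than $1/10$.
4. Fix the remaining bumps so that $c'<0$ everywhere and $|c'|\le\kappa\eta_j/30$ on $B_j$.

Call $(x,\varepsilon)$ *$j$-good* if $(u,v)\in N$ lies over $B_j$, $|t|\le\eta_j$, and $|z|\le\varepsilon\le\eta_j$. The set of $1$-good states has nonempty interior. We show that every $j$-good state is followed by a $(j+1)$-good one.

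*The iterates stay in the tube.* Suppose that the current point lies over $N_j$, with $s\ge1$, $|t|\le w$ and $|z|\le\varepsilon$. If $p>0$ there, choice 3 makes the step along $e_1$ improving, so the forward phase succeeds. Hence backward steps and halvings occur only where $p=0$.

It follows that every accepted step in $z$ reduces $|z|$, and that a halving requires $|z|\le\varepsilon/2$. Thus $|z|\le\varepsilon$ persists. Since $\theta$ is at most its value at the good state, the next iterate satisfies

$$f\le\theta+|z|<\delta_j/2+2\eta_j^2+\eta_j<\delta_j .$$

On the part of $N_j$ where $s\le1$ or $|t|\ge w$, we have $f\ge\delta_j$. So the iterates keep $s>1$ and $|t|<w$ until they pass the end of $B_{j+1}$.

They do pass it. Otherwise, Lemma 2.1 would give a stationary point in $N_j\times\{0\}$. At such a point $\partial_tf=0$ forces $t=0$, and then $\partial_sf=c'<0$.

*The bottleneck.* Consider the last block of consecutive iterates over $B_{j+1}$ before its end is passed. The planar steps of this block have total length at least $4/5$. Suppose that no state in the block is $(j+1)$-good, and put $\omega=\varepsilon/\sqrt5$.

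A planar step changes $t$ by $\pm\omega$ or $\pm2\omega$, according to its axis. If it takes $t$ to $t'$, then $|t|+|t'|\ge\max(|t|,\omega)\ge\eta_{j+1}/3$. It also decreases $f$, because $p=0$ here. Choice 4 gives $t'^2-t^2<\eta_{j+1}\varepsilon/30$, and therefore

$$|t'|-|t|<\omega/4. \tag{5}$$

Take two successive planar steps with the same $\varepsilon$. They are not opposite, since both decrease $f$. If one of them does not reverse the sign of $t$, it changes $|t|$ by at least $\omega$, and by (5) this change is a decrease. If both reverse the sign, they are along different axes. Together they then change $|t|$ by exactly $\omega$, which by (5) is again a decrease. In both cases the pair lowers $|t|$ by at least $3\omega/4>\varepsilon/3$.

For each value of $\varepsilon$, at most one planar step is left unpaired. The unpaired steps have total length at most $2\eta_j$ and raise $|t|$ by less than $\eta_j$. The planar length of the block is thus at most $6(10^{-2}+\eta_j)+2\eta_j<4/5$, a contradiction.

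Consequently, every run from a $1$-good state passes along all the $R_j$, while $t$, $z$ and $\varepsilon$ tend to zero. The point $\bar x=(\bar m,0)$ is an accumulation point, and $\partial_z\theta(\bar x)=p(\bar m)>0$. Finally, $\theta(x_0)>0$, so the negative minimum of $f$ gives an isolated stationary point in $\mathcal L(x_0)$. $\square$

**Remark 3.2** *Let $\theta$ be given by Theorem 3.1 for the a-method, or by Theorem 3.2, and put $H=(e^\theta,0,\dots,0)$. All the difference matrices are singular, and the merit function has the same comparisons and stationary points as $\theta$. Hence Theorem 2.2 of Ref. 1 fails for every $n\ge3$, and for $n=3$ it fails on an open set of data. Remark 2.1 of Ref. 1 fails as well, since in Theorem 3.1 a nonconvergent sequence accumulates at an isolated stationary point.*

## 4 Conclusions and Perspectives

For $n\ge3$, phased polls fall into three classes, according to whether $P$ is empty, is nonempty and contained in an open half-space, or has the origin in its convex hull. The poll of Ref. 1 belongs to the middle class. It lacks the full guarantee of complete polling, but it converges under a weak condition on the stationary set that does not suffice for opportunistic coordinate search. The failures concern runs on which $\|H\|$ stays bounded away from zero. Even on these runs, the gradient tends to zero along the iterates at which the steplength is halved.

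Three questions are left open. We do not know whether Theorem 2.2 holds for functions that are merely $C^1$. We obtained an open set of bad data only for the a-method, and with an infinite stationary set. Finally, Example 3.1 is only piecewise polynomial, and it remains to be seen whether a polynomial merit function with compact level sets can behave in the same way.
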